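# Large Scale Online Kernel Learning with Few Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random features the Fourier Online Gradient Descent (FOGD) algorithm of Lu et al. (2016) needs for $O(\sqrt T)$ regret over $T$ rounds. Their analysis asks for a number $D$ of features at least linear in $T$. For the same algorithm, losses and comparators, we prove a bound that adapts to the geometry of the data. It shows that $D=\tilde O(T^{(d+2)/(d+4)})$ suffices under the original assumptions in fixed dimension $d$. In any dimension, $D=\tilde O(T^{b/(2b-1)})$ suffices for instances fixed in advance whose kernel matrix has eigenvalue decay of degree $b>1$. Neither exponent can be lowered. For the Gaussian kernel in fixed dimension, we find a sharp threshold at $D=T^{(c_*+o(1))/\ln\ln T}$, where $c_*=0.5569\ldots$. In dimension $(\ln T)^\alpha$ with $\alpha>1$, the threshold is $T^{1-1/\alpha+o(1)}$.

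**Keywords:** online learning, kernel approximation, random Fourier features, regret bounds

## 1. Introduction

An online learner predicts a label for each incoming instance and then corrects its model. Kernels make such a learner nonlinear, but every correction may add a support vector, so the cost of a round grows with the length of the stream.

Lu et al. (2016) avoid this growth with FOGD, which runs linear online gradient descent on $D$ random Fourier features. Their Theorem 1 considers convex $L$-Lipschitz losses, data in a ball, and a spectral measure with finite second moment. It bounds the regret against $f=\sum_t\alpha_t\kappa(x_t,\cdot)$, with high probability, by

$$
\frac{(1+\epsilon)\|f\|_1^2}{2\eta}+\frac\eta2L^2T+\epsilon LT\|f\|_1,\qquad \epsilon=\tilde O\big(\sqrt{d/D}\big),\tag{1}
$$

where $\|f\|_1=\sum_t|\alpha_t|$ and $\eta$ is the step size. As those authors point out, $O(\sqrt T)$ regret then takes about as many features as there are examples.

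The difficulty is that (1) compares the learner with a model that gives all frequencies equal weight. Gradient descent also competes with every reweighting of bounded norm, and it does so without computing the weights. We exploit this freedom to obtain three results: (i) a regret bound for all shift-invariant kernels, with a matching lower bound for Matérn kernels; (ii) the sharp threshold for the Gaussian kernel in fixed dimension; and (iii) its counterpart in growing dimension.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 treats general kernels, Section 5 treats the Gaussian kernel, and Section 6 concludes.

## 2. Related Work

Our results connect *online kernel learning* with *kernel approximation*. In the first area, the closest guarantees come from three approaches.

- *Random features.* The uniform $D^{-1/2}$ rate of Rahimi and Recht (2007) behind (1) is optimal for equal weights (Sriperumbudur and Szabó, 2015). Li and Liao (2023b) reanalyze FOGD for the square loss, and their bound also needs $D=\Omega(T)$ for optimal regret.
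- *Support vector budgets.* With $B$ support vectors, BOGD has regret $O(\sqrt T+T/\sqrt B)$ (Zhao et al., 2012). Li and Liao (2023a) reach optimal regret at polylogarithmic cost under exponential eigenvalue decay. Under polynomial decay of degree $b$, AOGD-ALD costs $O(dT^{2/b}+T^{4/b})$ per round for the square loss (Li and Liao, 2023b). This is sublinear for $b>4$, whereas our cost is sublinear for all $b>1$.
- *Designed features.* For the Gaussian kernel in fixed dimension, polylogarithmically many Taylor features suffice (Jézéquel et al., 2019).

The last two approaches compete with a whole RKHS ball, and in some regimes they are cheaper than FOGD. Our optimality claims concern FOGD and the norm $\|f\|_1$ used in (1). Table 1 summarizes the comparison.

| Setting | $D$ required by (1) | $D$ required here |
|---|---|---|
| Fixed instances, eigenvalues $O(Ti^{-b})$ | $\tilde O(dT)$ | $\tilde\Theta(T^{b/(2b-1)})$ |
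| Finite second spectral moment, fixed $d$ | $\tilde O(T)$ | $\tilde O(T^{(d+2)/(d+4)})$ |
| Matérn of smoothness $s/2$, fixed $d$ | $\tilde O(T)$, for $s>2$ only | $\tilde\Theta(T^{(d+s)/(d+2s)})$ |
| Gaussian, fixed $d$ | $\tilde O(T)$ | $T^{(c_*+o(1))/\ln\ln T}$ |
| Gaussian, $d=(\ln T)^\alpha$ | $\tilde O(T)$ | $T^{1-1/\alpha+o(1)}$ |

Table 1: Number of frequencies for $O(\sqrt T)$ regret. Space and time per round are $O(dD)$.

In the second area, Bach (2017) and Avron et al. (2017) save features by changing the sampling distribution, and Dao et al. (2017) use polynomially exact quadrature. Reweighting independent nodes is also an established idea; see Portier and Segers (2019) and Hayakawa et al. (2023). Ming and Yu (2026) prove spectral convergence of random feature approximations to smooth targets. For regret, the sampling distribution is prescribed and the weights must have bounded norm. These two constraints determine our thresholds.

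## 3. Online Kernel Learning with Random Fourier Features

This section recalls the algorithm and reduces its analysis to a question about weights.

### 3.1 Problem Formulation

Let $p$ be a symmetric probability measure on $\mathbb R^d$, let $e_x(u)=e^{iu^\top x}$, and define

$$
\kappa(x,x')=k(x-x')=\int e_x\,\overline{e_{x'}}\,dp .
$$

By Bochner's theorem, this covers every real continuous shift-invariant kernel with $k(0)=1$. The map $\kappa(x,\cdot)\mapsto e_x$ embeds the RKHS isometrically in the complex space $L^2(p)$.

Instances lie in a subset $\mathcal X$ of the ball of diameter $R$ centered at the origin. Each loss $\ell_t=\ell(\cdot\,;y_t)$ is convex and $L$-Lipschitz. For predictions $\hat y_t$ and a comparator $f=\sum_t\alpha_t\kappa(x_t,\cdot)$, put

$$
\mathrm{Reg}(f)=\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(x_t))\big].
$$

We write $\mu(F)=\int F\,d\mu$, and $P$ denotes the empirical measure of the sampled frequencies. The notation $\tilde O$ hides logarithmic factors.

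### 3.2 Fourier Online Gradient Descent

**Algorithm 1** FOGD (Lu et al., 2016)

1. Draw $u_1,\dots,u_D$ independently from $p$. Set $z(x)=D^{-1/2}(\sin u_j^\top x,\cos u_j^\top x)_{j\le D}$ and $w_1=0$.
2. In round $t$, predict $\hat y_t=w_t^\top z(x_t)$.
3. Update $w_{t+1}=w_t-\eta\,\ell_t'(\hat y_t)z(x_t)$, where $\ell_t'$ is a subgradient.

The factor $D^{-1/2}$, which is implicit in the original analysis, makes $\|z(x)\|=1$.

**Lemma 1** *Suppose that for each $x'\in\mathcal X$ there is $a\in\mathbb C^D$ such that*

$$
\frac1D\sum_j|a_j|^2\le A,\qquad
E(x,x'):=\Big|\frac1D\sum_j\overline{a_j}\,e_x(u_j)-\kappa(x,x')\Big|\le\epsilon(x)\quad\text{for all }x\in\mathcal X .
$$

*Then, for all sequences in $\mathcal X$, all $\eta>0$ and all $f$,*

$$
\mathrm{Reg}(f)\le\frac{A\|f\|_1^2}{2\eta}+\frac\eta2L^2T+L\|f\|_1\sum_t\epsilon(x_t).\tag{2}
$$

**Proof** Let $v(x')=D^{-1/2}(\operatorname{Im}a_j,\operatorname{Re}a_j)_{j\le D}$ and $w=\sum_t\alpha_tv(x_t)$. Then $\|w\|^2\le A\|f\|_1^2$ and $|w^\top z(x)-f(x)|\le\epsilon(x)\|f\|_1$. Convexity and the update rule give

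$$
\ell_t(\hat y_t)-\ell_t(w^\top z(x_t))\le\frac{\|w_t-w\|^2-\|w_{t+1}-w\|^2}{2\eta}+\frac\eta2L^2 .
$$

Sum over $t$ and apply the Lipschitz condition. ■

## 4. Theoretical Analysis

We now construct the weights for an arbitrary kernel and show that the resulting rate is tight. For $\theta:\mathbb R^d\to[0,1]$, write $\langle g,h\rangle_\theta=p(\theta g\bar h)$, with associated norm $\|\cdot\|_\theta$.

### 4.1 Upper Bound

The first lemma discounts the frequencies at which a given function space is badly behaved. Its proof combines optimal design (Kiefer and Wolfowitz, 1960) with a soft form of outlier removal (Dunagan and Vempala, 2004).

**Lemma 2** *Let $V\subset L^2(p)$ have dimension $N\ge1$, and let $K\ge N$. There is $\theta$ with $p(1-\theta)\le2N/K$ such that*

$$
\theta(u)|q(u)|^2\le K\|q\|_\theta^2\qquad\text{for all }u\text{ and all }q\in V.\tag{3}
$$

*Moreover, if $\theta(u)>0$, $q\in V$ and $|h|\le1$, then $|q(u)|\le\sqrt N+\sqrt K\,\|q-h\|_{L^2(p)}$.*

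**Proof** Let $\psi(u)$ be the column vector of values of a fixed orthonormal basis, and let $M(\varphi)=p(\varphi\psi\psi^*)$. Consider probability densities $\varphi\le K/N$ with respect to $p$. Their matrices $M(\varphi)$ form a convex set containing $I$, which is compact by weak-* compactness.

Choose $\varphi$ maximizing $\det M(\varphi)$, and put $l=\psi^*M(\varphi)^{-1}\psi$. First-order optimality gives $p(\varphi'l)\le N$ for every admissible $\varphi'$. Hence $\Omega=\{l\le N\}$ satisfies $p(\Omega^c)\le N/K$, since otherwise $\varphi'=1_{\Omega^c}/p(\Omega^c)$ would violate this inequality. On $\Omega$, Cauchy–Schwarz gives

$$
|q(u)|\le\sqrt N\,\|q\|_{L^2(\varphi p)}\le\sqrt N+\sqrt K\,\|q-h\|_{L^2(p)} .
$$

Next, start from $\theta_0=1_\Omega$ and define

$$
l_i=\psi^*\Big(\frac I{i+1}+M(\theta_i)\Big)^{-1}\psi,\qquad \theta_{i+1}=\frac{1_\Omega}{1+l_i/K}.
$$

By induction, $\theta_i$ decreases pointwise to some $\theta$. Therefore

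$$
p(1_\Omega-\theta_{i+1})=p(\theta_{i+1}l_i)/K\le p(\theta_il_i)/K\le N/K .
$$

Since $\theta_{i+1}l_i\le K$, we also have $\theta_{i+1}|q|^2\le K\big(\|q\|^2_{L^2(p)}/(i+1)+\|q\|_{\theta_i}^2\big)$. Let $i\to\infty$ and use dominated convergence. ■

The second lemma adapts the golfing scheme of Gross (2011): each block of frequencies corrects the error left by the previous block. From here through Theorem 1, $c_0$ and $C$ are absolute positive constants. Let $P_0$ be the empirical measure of the first $n_0=\lceil D/2\rceil$ frequencies.

**Lemma 3** *Let $J\ge1$ be an integer, let $\Lambda\ge\max(2,\ln D)$, and let $1\le K\le c_0D/(J\Lambda)$. Suppose that a finite-dimensional $V\subset L^2(p)$ and $\theta$ satisfy (3). For every $x'$ there are random weights $a$ with the following property. Given $x$ and $q\in V$, put $\beta=\|e_x-q\|_\theta$ and $S=\sup\sqrt\theta\,|e_x-q|$. With probability at least $1-2e^{-\Lambda}$, we have $D^{-1}\sum_j|a_j|^2\le3$ and*

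$$
E(x,x')\le\big|(P_0-p)((1-\theta)e_{x-x'})\big|+C\Big(\beta\sqrt{\frac\Lambda D}+\frac{S\Lambda\sqrt J}D+8^{-J}\Big).\tag{4}
$$

**Proof** Regard $V$ as a space of functions on $\{\theta>0\}$. Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(\theta p)$, and let $\Gamma(v,u)$ be its kernel. By (3), $\theta(u)\Gamma(u,u)\le K$.

From the frequencies outside the first block, form $J$ blocks of size $n_i=\lfloor D/(2J)\rfloor\ge D/(4J)$, with empirical measures $P_1,\dots,P_J$. Define

$$
g_0=e_{x'},\qquad g_{i+1}(v)=(p-P_i)\big(\theta\,\Gamma(v,\cdot)\,g_i\big)\quad(0\le i\le J).
$$

Then $g_{i+1}\in V$, and

$$
\langle h,g_{i+1}\rangle_\theta=(p-P_i)(\theta h\bar g_i)\qquad(h\in V).\tag{5}
$$

Take $a_j=(D/n_0)g_0(u_j)$ in block $0$, take $a_j=(D/n_i)\theta(u_j)g_i(u_j)$ in block $i\ge1$, and set any remaining weights to zero.

*Contraction.* Let $[Y]_\Lambda=(\mathbb E|Y|^\Lambda)^{1/\Lambda}$ and $M_i=\sup_v[\sqrt{\theta(v)}\,g_i(v)]_\Lambda$, so that $M_0\le1$. For independent centered $Y_j$, Rosenthal's inequality in the form of Pinelis (1994) states that

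$$
\Big[\sum_jY_j\Big]_\Lambda\le C\Big(\Lambda\sum_j\mathbb E|Y_j|^2\Big)^{1/2}+C\Lambda\Big[\max_j|Y_j|\Big]_\Lambda .
$$

Apply it to block $i$, conditionally on the earlier blocks. Bound the norm of the maximum by $n_i^{1/\Lambda}\le e$ times that of a single term. Then average over the earlier blocks using Minkowski's integral inequality. For every deterministic $h$, this gives

$$
\big[(p-P_i)(\theta hg_i)\big]_\Lambda\le CM_i\Big(\|h\|_\theta\sqrt{\frac\Lambda{n_i}}+\frac\Lambda{n_i}\sup\sqrt\theta\,|h|\Big).\tag{6}
$$

For $h=\sqrt{\theta(v)}\,\Gamma(v,\cdot)$, the two norms of $h$ are at most $\sqrt K$ and $K$. Also $\Lambda K/n_0\le2c_0/J$ and $\Lambda K/n_i\le4c_0$. If $c_0$ is small enough, it follows that

$$
M_i\le8^{-i}/\sqrt J\qquad(i\ge1).
$$

*Norm.* Block $0$ contributes at most $2$ to $D^{-1}\sum_j|a_j|^2$. The contribution of the other blocks has $[\,\cdot\,]_{\Lambda/2}$-norm at most $4J\sum_{i\ge1}M_i^2\le4/63$. By Markov's inequality, it exceeds $1$ with probability at most $e^{-\Lambda}$.

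*Error.* Put $r=(I-\Pi)e_x=(I-\Pi)(e_x-q)$. Then $\|r\|_\theta\le\beta$ and $\sqrt\theta\,|r|\le S+\sqrt K\beta$. Since $r$ is orthogonal to $g_i$ for $i\ge1$, telescoping (5) with $h=\Pi e_x$ gives

$$
\frac1D\sum_j\overline{a_j}e_x(u_j)-\kappa(x,x')
=(P_0-p)((1-\theta)e_{x-x'})+\sum_{i=0}^J(P_i-p)(\theta r\bar g_i)-\langle\Pi e_x,g_{J+1}\rangle_\theta .
$$

By (6) and $\Lambda K\le n_i$, the middle sum has $[\,\cdot\,]_\Lambda$-norm at most $C(\beta\sqrt{\Lambda/D}+S\Lambda\sqrt J/D)$. The last term has norm at most $[\|g_{J+1}\|_\theta]_\Lambda\le M_{J+1}$. Markov's inequality proves (4). ■

To state the main theorem, choose $\rho_0>0$ with $p(\|u\|>\rho_0)\le\delta/D^2$, and set

$$
n_{\mathcal X}=\min\{|\mathcal X|,\,(1+RD\rho_0)^d\},\qquad\Lambda=2\ln(4n_{\mathcal X}D/\delta).
$$

When $\sigma_p^2=\int\|u\|^2dp$ is finite, one may take $\rho_0=\sigma_pD/\sqrt\delta$.

**Theorem 1** *Let $D\ge2$ and $0<\delta<1$. Fix $\mathcal X$ and a subspace $V\subset L^2(p)$ of dimension $N\ge1$, and let $\beta(x)$ be the distance from $e_x$ to $V$. With probability at least $1-\delta$, simultaneously for all sequences in $\mathcal X$, all losses, all $\eta>0$ and all $f$, FOGD satisfies*

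$$
\mathrm{Reg}(f)\le\frac{3\|f\|_1^2}{2\eta}+\frac\eta2L^2T+\epsilon LT\|f\|_1,\qquad
\epsilon=C\Big(\sqrt{\frac\Lambda D}\cdot\frac1T\sum_t\beta(x_t)+\frac{\Lambda\sqrt{N\ln D}}D\Big).
$$

**Proof** Let $\mathcal X_0$ be a maximal $1/(D\rho_0)$-separated subset of $\mathcal X$. A volume comparison gives $|\mathcal X_0|\le n_{\mathcal X}$. Put $J=\lceil\ln D\rceil$ and $K=c_0D/(J\Lambda)$. We claim that, for each pair $x,x'\in\mathcal X_0$, with probability at least $1-6e^{-\Lambda}$ the weights have mean square at most $3$ and

$$
E(x,x')\le C\big(\beta(x)\sqrt{\Lambda/D}+\Lambda\sqrt{NJ}/D\big).\tag{7}
$$

If $K<N$, take $a_j=e_{x'}(u_j)$. Hoeffding's inequality gives $E\le C\sqrt{\Lambda/D}$, which implies (7) in this case.

If $K\ge N$, take $\theta$ from Lemma 2 and apply Lemma 3 to the point $q\in V$ nearest to $e_x$. Lemma 2 gives $S\le1+\sqrt N+\sqrt K\beta(x)$. By Bernstein's inequality, the first term of (4) is at most $C(\sqrt{\Lambda N/(KD)}+\Lambda/D)$, except with probability $4e^{-\Lambda}$. Substituting the value of $K$ proves (7).

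A union bound covers all pairs with probability at least $1-\delta/2$. With the same probability, all $\|u_j\|\le\rho_0$. In that event, each $x\in\mathcal X$ and its nearest point $\tilde x\in\mathcal X_0$ satisfy

$$
\max_j|e_x(u_j)-e_{\tilde x}(u_j)|\le1/D,\qquad\|e_x-e_{\tilde x}\|_{L^2(p)}\le\sqrt5/D .
$$

Assign to each $x'$ the weights of its nearest point in $\mathcal X_0$. Then (7) holds on all of $\mathcal X$ with a larger $C$, and Lemma 1 finishes the proof. ■

*Remark 1.* The space $V$ appears only in the analysis. Taking $N=1$ and using $\beta\le1$ recovers the order of (1). Better choices give the following rates.

**Corollary 1** *(a) Suppose the instances are fixed in advance, while the labels may be adaptive. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of their kernel matrix, and let $d_{\rm eff}=\sum_i\lambda_i/(\lambda_i+T/D)$. Then Theorem 1 holds with*

$$
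\epsilon=C\ln(4TD/\delta)\,\frac{\sqrt{(1+d_{\rm eff})\ln D}}{D}.
$$

*In particular, if $\lambda_i=O(Ti^{-b})$ with $b>1$, then $D=\tilde O(T^{b/(2b-1)})$ gives $\epsilon\le T^{-1/2}$.*

*(b) Suppose $\mathcal X$ is the whole ball and $p(\|u\|>\rho)\le(\sigma/\rho)^s$ for all $\rho>0$, with $d,R,\sigma,s>0$ fixed. Then Theorem 1 holds with $\epsilon=\tilde O(D^{-(d+2s)/(2d+2s)})$. Hence $D=\tilde O(T^{(d+s)/(d+2s)})$ gives $\epsilon\le T^{-1/2}$.*

**Proof** (a) Take $\mathcal X=\{x_1,\dots,x_T\}$ and $N=\max(1,\#\{i:\lambda_i>T/D\})\le1+2d_{\rm eff}$. Let $V$ be spanned by the leading $N$ eigenvectors of $\sum_te_{x_t}\otimes e_{x_t}$. Then

$$
\sum_t\beta(x_t)^2=\sum_{i>N}\lambda_i\le2Td_{\rm eff}/D,
$$

and Cauchy–Schwarz gives the bound. Under polynomial decay, $d_{\rm eff}\le\sum_i\min(1,O(Di^{-b}))=O(D^{1/b})$.

(b) Put $\rho=D^{1/(d+s)}$ and $n=\lceil(e^2R+1)\rho\rceil$. Let $V$ be spanned by the constant function and the polynomials of degree at most $n$ multiplied by $1_{\|u\|\le\rho}$. Then $N=O(\rho^d)$. On $\|u\|\le\rho$, the Taylor remainder of $e_x$ is at most $(R\rho)^{n+1}/(n+1)!\le e^{-\rho}$. Thus $\beta(x)\le e^{-\rho}+(\sigma/\rho)^{s/2}$, and both terms of $\epsilon$ have the stated order. ■

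*Remark 2.* Once $\epsilon\le T^{-1/2}$, the step size $\eta=U/(L\sqrt T)$ gives regret $O(UL\sqrt T)$ for all $\|f\|_1\le U$. Part (a) involves neither the dimension, the radius, nor any moment of $p$. By Markov's inequality, the assumptions of Lu et al. (2016) imply those of part (b) with $s=2$.

### 4.2 Lower Bound

The next theorem covers the Matérn kernel of smoothness $s/2$, whose spectral density is proportional to $(1+\|u\|^2)^{-(d+s)/2}$. From now on, $\mathcal X$ is the whole ball and constants may depend on the fixed parameters.

**Theorem 2** *Fix $d,R,s>0$, and suppose the density of $p$ lies between two positive multiples of $(1+\|u\|)^{-d-s}$. For large $T$ and $D\le T$, there is a random sequence with the absolute loss, independent of the frequencies, such that FOGD with any $\eta\le T$ satisfies*

$$
\mathbb E\,\mathrm{Reg}(\kappa(x_1,\cdot))\ge c\,T\,D^{-(d+2s)/(2d+2s)}(\ln T)^{-d-s-1/2}.
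$$

**Proof** Put $\tau=R/(2\sqrt d)$, $J=2\lceil2\log_2T\rceil$ and $h=4J/\tau$. Let $W$ be the law of a sum of $J$ independent uniform vectors in $[-\tau/J,\tau/J]^d$. It is supported in $\mathcal X$, and its characteristic function is

$$
\widehat W(u)=\prod_{i=1}^d\Big(\frac{\sin(\tau u_i/J)}{\tau u_i/J}\Big)^J\ge0 .
$$

We have $\widehat W(u)\le T^{-4}$ for $\|u\|_\infty\ge h/2$, and $\widehat W(u)\ge1/2$ for $\|u\|\le2/R$.

Let $M=\lceil D^{1/(d+s)}\rceil$ and $n=M^d$. To each $\gamma\in h\{M,\dots,2M-1\}^d$ attach the bin formed by the open cubes of side $h$ centered at $\pm\gamma$. The $n$ bins are disjoint. Each has probability at most $Ch^d(hM)^{-d-s}\le1/(8D)$ for large $T$. So, with probability at least $3/4$, at least half of them contain no frequency.

Define $q(x)=\sum_{\gamma\text{ empty}}\cos\gamma^\top x$. Then

$$
\int q(x)e^{iu^\top x}\,dW(x)=\frac12\sum_{\gamma\text{ empty}}\big(\widehat W(u-\gamma)+\widehat W(u+\gamma)\big).
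$$

Evaluating at the $u_j$, and separately integrating against $p$, gives on the above event

$$
\|W(qz)\|\le nT^{-4},\qquad W(qk)\ge cn(hM)^{-d-s}.\tag{8}
$$

We next dominate $q$ by a deterministic function. Let $q_0=\mathbb Eq$. Expanding the square gives $W(q_0^2)\le n+n^2T^{-4}\le2n$.

Indicators of empty bins are negatively associated, so Hoeffding's inequality applies to their nonnegative linear combinations (Dubhashi and Ranjan, 1998). Treating positive and negative coefficients separately gives $\Pr(|q(x)-q_0(x)|>t)\le4e^{-t^2/(2n)}$. Both functions have Lipschitz constant $T^{O(1)}$. A union bound over a net of size $T^{O(1)}$ therefore shows that, with probability at least $3/4$,

$$
|q|\le F:=|q_0|+C\sqrt{n\ln T}\quad\text{on }\mathcal X .
$$

Let $d\mu=F\,dW/W(F)$. This distribution does not depend on the frequencies, and $W(F)\le C\sqrt{n\ln T}$. Both events hold with probability at least $1/2$. Since $(hM)^{d+s}=\tilde O(T)$, (8) then gives, for all $\|w\|\le T^2$,

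$$
\mu(|k-w^\top z|)\ge\frac{W(qk)-nT^{-2}}{W(F)}\ge cM^{-d/2-s}(\ln T)^{-d-s-1/2}.
$$

Take $x_1=0$, draw the other instances independently from $\mu$, and set $y_t=k(x_t)$. The comparator has zero loss. Each $w_t$ is independent of $x_t$ and has norm at most $T^2$, so summing over $t$ proves the theorem. ■

*Remark 3.* Corollary 1(b) is therefore tight up to logarithms. Letting $s\downarrow2$ shows that the exponent $(d+2)/(d+4)$ cannot be lowered under a second moment assumption. The subspaces in the proof of Corollary 1(b) also give $\sum_{i>N}\lambda_i=O(TN^{-s/d})$, and hence $\lambda_i=O(Ti^{-1-s/d})$. Taking $b=1+s/d$ shows that the exponent in Corollary 1(a) is optimal for every $b>1$.

## 5. Sharp Thresholds for the Gaussian Kernel

The bound of Theorem 1 needs $D\ge\sqrt T$ to reach $\epsilon\le T^{-1/2}$. For the Gaussian kernel, far fewer features can suffice.

### 5.1 Problem Settings

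After rescaling, $k(x)=e^{-\|x\|^2/2}$ and $p=\mathcal N(0,I_d)$. The diameter $R$ is fixed and $T\to\infty$. Our lower bounds use the linear loss $\ell(\hat y;y)=-y\hat y$ with $y=\pm1$, which is covered by (1).

For a finitely supported symmetric signed measure $\nu$ on $\mathcal X$, write $\hat\nu(u)=\int\cos(u^\top x)\,d\nu(x)$, and let $\|\nu\|_1$ be its total variation. Then $\nu(k)=p(\hat\nu)$ and $\|\nu(z)\|^2=P(\hat\nu^2)$.

**Lemma 4** *Let $T\ge5$, $\|\nu\|_1\le\sqrt T/2$ and $A:=p(\hat\nu)\ge16$. For every $\eta$ there is a random sequence, whose law depends only on $\nu$, $\eta$ and $T$, with the following property. Whenever $P(\hat\nu^2)\le1$, we have $\sup_{\|f\|_1\le1}\mathrm{Reg}(f)\ge A\sqrt T/160$ with probability at least $4/5$ over the sequence.*

**Proof** For the linear loss, expanding the iterates gives

$$
\mathrm{Reg}(f)=\sum_ty_tf(x_t)+\frac\eta2\Big(T-\Big\|\sum_ty_tz(x_t)\Big\|^2\Big).
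$$

If $\eta\sqrt T>A/40$, present the origin with alternating labels. Then $\mathrm{Reg}(0)\ge\eta(T-1)/2\ge A\sqrt T/160$.

Otherwise draw the examples independently. Choose $(x,\operatorname{sign}\nu(\{x\}))$ with probability $|\nu(\{x\})|/\sqrt T$, and with the remaining probability choose the origin with a uniform label. Then $\mathbb E\|\sum_ty_tz(x_t)\|^2\le2T$, while $\sum_ty_tk(x_t)$ has mean $A\sqrt T$ and variance at most $T$. Except with probability $1/10+1/16+2^{-T}\le1/5$, the origin appears in the sequence and

$$
\mathrm{Reg}(\kappa(0,\cdot))\ge(A-4)\sqrt T-10\eta T\ge A\sqrt T/2 .\qquad■
$$

### 5.2 Fixed Dimension

Let $\omega=0.27846\ldots$ be the solution of $1+\omega+\ln\omega=0$, and put $c_*=2\omega$.

**Theorem 3** *Fix $d$, $R$ and $c>0$, and let $T$ be large.*

*(a) If $c>c_*$ and $D\ge T^{c/\ln\ln T}$, then with probability at least $1-1/T$, the bound (2) holds with $A=1+o(1)$ and $\epsilon=o(T^{-1/2})$, for all sequences, losses, step sizes and comparators.*

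*(b) If $c<c_*$, there is $c'>0$ with the following property. For every $D\le T^{c/\ln\ln T}$ and every $\eta$, some fixed sequence has $\sup_{\|f\|_1\le1}\mathrm{Reg}(f)\ge T^{1/2+c'/\ln\ln T}$ with probability at least $3/4$.*

**Proof** Both parts use a degree $n$, a parameter $y\in(0,1)$ and the radius $\rho=2\sqrt{yn}$. Direct calculation gives

$$
nt+\frac{\rho^2}8(1+e^{-2t})-\frac{(\rho\cosh t)^2}2=n\Psi(t),\qquad\Psi(t):=t-\frac y2(1+e^{2t}).\tag{9}
$$

The maximum of $\Psi$ is attained at $t_*=\frac12\ln(1/y)$ and equals $\Psi_*=-\frac12(1+y+\ln y)$. It is negative for $y>\omega$ and positive for $y<\omega$.

*Part (a).* Choose $y>\omega$ and $\xi>0$ with $2y(1+\xi)<c$. Let $n=\lceil(1+\xi)\ln T/\ln\ln T\rceil$ and $\theta=1_{\|u\|\le\rho}$. Let $q$ be any real polynomial of degree at most $n$.

Each $u$ with $\|u\|\le\rho$ lies in a ball $B\subset\{\theta=1\}$ of radius $1/\rho$, on which the Gaussian density varies by a factor of at most $e^2$. The Markov inequality for balls (Kellogg, 1928) gives $\|\nabla q\|\le n^2\rho\max_B|q|$ on $B$. So $|q|\ge\frac12\max_B|q|$ on a ball of radius $1/(4n^2\rho)$ inside $B$. Integrating over that ball yields

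$$
|q(u)|\le n^{O(1)}e^{\|u\|^2/4}\|q\|_\theta\qquad(\|u\|\le\rho).\tag{10}
$$

We extend this estimate by a weighted Bernstein–Walsh argument (see Saff and Totik, 1997). For a unit vector $v$, the function

$$
G(\zeta)=q\Big(\frac\rho2(\zeta+\zeta^{-1})v\Big)\,\zeta^{-n}\exp\Big(-\frac{\rho^2}8(1+\zeta^{-2})\Big)
$$

is holomorphic for $|\zeta|\ge1$, including at infinity. By (10), $|G|\le n^{O(1)}\|q\|_\theta$ on the unit circle, and hence outside it. Taking $\zeta=e^t$ and using (9) in polar coordinates, we obtain

$$
\int_{\|u\|>\rho}|q|\,dp\le n^{O(1)}\|q\|_\theta\int_0^\infty e^{td+n\Psi(t)}\,dt\le n^{O(1)}e^{(n-1)\Psi_*}\|q\|_\theta .
$$

As $\Psi_*<0$, it follows that $|p(q)|\le(1+o(1))\|q\|_\theta$, uniformly in $q$.

By (10), condition (3) holds with $K=n^{O(1)}e^{2yn}$. The matrix Chernoff inequality (Tropp, 2012) then gives $P(\theta q^2)\ge(1-1/n)\|q\|_\theta^2$ for all $q$, except with probability

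$$
\binom{n+d}d\exp\Big(-\frac D{2n^2K}\Big).
$$

This is at most $1/T$, because $D/K$ grows exponentially in $n$ and $\ln T=n^{1+o(1)}$.

On this event, $|p(q)|\le(1+o(1))P(\theta q^2)^{1/2}$. The Riesz representation theorem provides real numbers $\pi_j$, vanishing when $\|u_j\|>\rho$, such that

$$
\frac1D\sum_j\pi_j^2\le1+o(1),\qquad\frac1D\sum_j\pi_jq(u_j)=p(q)\quad\text{for all }q .
$$

Take $a_j=\pi_je_{x'}(u_j)$. The degree-$n$ Taylor polynomial of $e_{x-x'}$ is integrated exactly. Hence, with $g$ standard normal,

$$
E(x,x')\le\frac{2(R\rho)^{n+1}+R^{n+1}\mathbb E|g|^{n+1}}{(n+1)!}\le(C/n)^{n/2}=T^{-(1+\xi)/2+o(1)} .
$$

Lemma 1 proves (a).

*Part (b).* Choose $y<\omega$ and $\xi\in(0,1)$ with $c<2y(1-\xi)$. Let $n=2m$ be the largest even integer not exceeding $(1-\xi)\ln T/\ln\ln T$, and let $\lambda=\rho^2/16<0.14m$. With $\mathsf T_l$ the Chebyshev polynomials, define

$$
Q(v)=e^\lambda\sum_{l=0}^m\frac{\lambda^l}{l!}\,\mathsf T_{|m-2l|}(v/\rho).
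$$

The omitted part of the exponential series satisfies $e^\lambda\sum_{l>m}\lambda^l/l!\le e^\lambda(e\lambda/m)^m\le1/2$. So $Q(\rho\cos\phi)$ is within $1/2$ of $\operatorname{Re}\exp(im\phi+\lambda+\lambda e^{-2i\phi})$. Using also $\mathsf T_{|m-2l|}(\cosh t)\ge\frac12e^{(m-2l)t}$, we get

$$
|Q(v)|\le2e^{v^2/8}\quad(|v|\le\rho),\qquad Q(\rho\cosh t)\ge\tfrac14e^{mt+\lambda(1+e^{-2t})}\quad(t\ge0).\tag{11}
$$

Put $h=R/(2n)$ and $H(v)=Q(\sin(hv)/h)^2$. This is an even trigonometric polynomial of degree at most $n$ in $hv$. Its coefficients define a symmetric measure $\nu$ on the points $(lh,0,\dots,0)\in\mathcal X$, $|l|\le n$, and $\hat\nu(u)$ is $H$ evaluated at the first coordinate of $u$. We estimate the three quantities in Lemma 4.

First, $|\mathsf T_l(v)|\le\max(1,2|v|)^l$ gives

$$
\|\nu\|_1\le(2n+1)\max H\le(2n+1)e^{4\lambda}\Big(\frac2{h\rho}\Big)^n=T^{(1-\xi)/2+o(1)} .
$$

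Second, all frequencies have first coordinate in $[-\rho,\rho]$, except with probability $2De^{-2yn}=o(1)$. On that interval $H(v)\le4e^{v^2/4}$, by (11) and $|\sin(hv)/h|\le|v|$. Thus $\mathbb E[H(g)^2;|g|\le\rho]\le13\rho$. By Markov's inequality, $P(\hat\nu^2)\le n$ with probability $1-o(1)$.

Third, let $v_*=\rho\cosh t_*=O(\sqrt n)$. For large $n$ and $v\in[v_*+1,v_*+2]$, we have $\sin(hv)/h\ge v-h^2v^3/6\ge v_*$. Since $H\ge0$ and $Q$ increases on $[\rho,\infty)$, (9) and (11) give

$$
p(\hat\nu)\ge(2\pi)^{-1/2}Q(v_*)^2e^{-(v_*+2)^2/2}\ge e^{n\Psi_*-O(\sqrt n)} .
$$

Here $\Psi_*>0$. Lemma 4, applied to $\nu/\sqrt n$, gives the stated regret with probability at least $4/5-o(1)$. The random sequence is independent of the frequencies, so averaging yields a fixed sequence. ■

*Remark 4.* The constant $c_*$ does not depend on the dimension, the radius or the bandwidth. Below it, even regret $\sqrt T\,\mathrm{polylog}\,T$ cannot be guaranteed with high probability.

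### 5.3 Growing Dimension

The last theorem shows how the required number of features returns to nearly $T$ as the dimension grows.

**Theorem 4** *Fix $R>0$, $\alpha>1$ and $0<\xi<1$, and let $d=\lceil(\ln T)^\alpha\rceil$. Each of the following holds with probability $1-o(1)$ over the frequencies.*

*(a) If $D=\lceil T^{1-1/\alpha+\xi}\rceil$, then (2) holds with $A=3$ and $\epsilon=o(T^{-1/2})$, for all sequences, losses, step sizes and comparators.*

*(b) If $D\le T^{1-1/\alpha-\xi}$, then for every $\eta$ some sequence has $\sup_{\|f\|_1\le1}\mathrm{Reg}(f)\ge T^{1/2+\xi/3}/160$.*

**Proof** Let $n=2\lceil\ln T/(2\alpha\ln\ln T)\rceil$. Then $n=o(d)$, $n!=T^{1/\alpha+o(1)}$, $d^n=T^{1+o(1)}$, and $C^n=T^{o(1)}$ for every constant $C$.

*Part (a).* Let $V$ consist of the polynomials of degree at most $n$, and let $\theta=1_{\|u\|^2\le4d}$. Gaussian concentration gives $p(1-\theta)\le e^{-d/2}$. For the orthonormal Hermite polynomials $h_\gamma$, Mehler's formula reads

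$$
\sum_\gamma t^{|\gamma|}h_\gamma(u)^2=(1-t^2)^{-d/2}e^{t\|u\|^2/(1+t)}\qquad(0<t<1).
$$

Taking $t=n/d$ gives $\theta|q|^2\le(e^5d/n)^n\|q\|^2_{L^2(p)}$ for $q\in V$.

Hypercontractivity, $\|q\|_{L^4(p)}\le3^{n/2}\|q\|_{L^2(p)}$ (Janson, 1997), together with Cauchy–Schwarz gives $p((1-\theta)|q|^2)\le3^ne^{-d/4}\|q\|^2_{L^2(p)}\le\frac12\|q\|^2_{L^2(p)}$. So (3) holds with

$$
K=2(e^5d/n)^n=T^{1-1/\alpha+o(1)} .
$$

For the degree-$n$ Taylor polynomial of $e_x$, the quantities in Lemma 3 satisfy

$$
\beta\le\frac{R^{n+1}\sqrt{(2n+1)!!}}{(n+1)!}=T^{-1/(2\alpha)+o(1)},\qquad S\le\frac{(2R\sqrt d)^{n+1}}{(n+1)!}=T^{1/2-1/\alpha+o(1)} .
$$

Apply Lemma 3 to all pairs in a maximal $1/T$-separated subset of $\mathcal X$, with $J=\lceil\ln T\rceil$ and $\Lambda=2\ln(TD(1+RT)^d)=T^{o(1)}$. With probability $1-o(1)$, its conclusion holds for all pairs and every $\theta(u_j)$ equals $1$. The first term of (4) is then at most $e^{-d/2}$, and the remaining terms are at most $T^{-1/2-\xi/2+o(1)}$. Passing to all of $\mathcal X$ adds $O(\sqrt d/T)$. Lemma 1 proves (a).

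*Part (b).* Let $\tau=R/(2\sqrt d)$. For $I\subset\{1,\dots,d\}$ with $|I|=n$, define

$$
\psi_I(u)=(-1)^{n/2}\prod_{i\in I}\sin(\tau u_i)\prod_{i\notin I}\cos(\tau u_i),
$$

where $u_i$ here denotes a coordinate of $u$. Under $p$, these functions are centered and orthogonal, with second moments at most $\tau^{2n}$.

Given coefficients $v=(v_I)$, place mass $2^{-d}\sum_Iv_I\prod_{i\in I}\sigma_i$ at $\tau\sigma\in\mathcal X$ for each $\sigma\in\{\pm1\}^d$. This symmetric measure has transform $v^\top\psi$. By Parseval's identity, its total variation is at most $\|v\|$.

Let $\Omega$ be the set of $u$ such that $\|u\|^2\le4d$, $\tau\|u\|_\infty\le1$, and at least half of the coordinates have absolute value at least $1/2$. Gaussian and binomial tail bounds give $p(\Omega^c)\le e^{-cd}$. Since $\cos t\ge e^{-t^2}$ and $|\tan t|\ge|t|$ for $|t|\le1$, on $\Omega$ we have

$$
\|\psi(u)\|^2\ge\tau^{2n}N,\qquad N:=e^{-2R^2}4^{-n}\binom{\lceil d/2\rceil}n=T^{1-1/\alpha+o(1)} .
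$$

For each frequency $u_j$, let $v_j=\psi(u_j)/\|\psi(u_j)\|^2$ if $u_j\in\Omega$, and let $v_j=0$ otherwise. These vectors are independent, and they are centered by symmetry under coordinate sign changes. Their sum $v$ therefore satisfies $\mathbb E\|v\|^2\le\tau^{-2n}D/N\le T^{1-\xi+o(1)}$.

Let $\nu$ be the unit mass at the origin minus the measure associated with $v$. Then

$$
\hat\nu=1-v^\top\psi,\qquad p(\hat\nu)=1,\qquad\|\nu\|_1\le1+\|v\| .
$$

With probability $1-o(1)$, all frequencies lie in $\Omega$. In that case $\hat\nu(u_j)=-\sum_{l\ne j}v_l^\top\psi(u_j)$, and this sum has second moment at most $D/N\le T^{-\xi+o(1)}$. By Markov's inequality, $T^{\xi/3}\nu$ satisfies all the conditions of Lemma 4 with probability $1-o(1)$, with $A=T^{\xi/3}$. ■

*Remark 5.* The sequence in Theorem 4(b) depends on the frequencies. It rules out guarantees that hold for all sequences at once, as (1) and part (a) do. The sequences in Theorems 2 and 3(b) do not depend on the frequencies.

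## 6. Conclusions

We showed that FOGD, with no modification, attains $O(\sqrt T)$ regret with polynomially fewer features than its original analysis requires, because gradient descent competes with reweighted versions of its own features. The exponents are optimal under polynomial eigenvalue decay and under polynomial spectral tails. For the Gaussian kernel, we located the threshold in both fixed and polylogarithmic dimension. It remains open to find the exact logarithmic factors in Theorem 1, and the threshold for kernels whose spectral density decays exponentially.
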